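# Regret Analysis of Bayesian Information-Directed Sampling for Linear Bandits: A Tight Factor of $d-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-directed sampling (IDS) is a Bayesian bandit algorithm designed to exploit what one action reveals about others. In linear bandits, the limit of such exploitation is the Graves–Lai regret bound $c^*(\theta)\log T$. A frequentist redesign of IDS attains this bound. However, whether the original algorithm does so has remained open. This paper settles the question for $d$-dimensional Gaussian linear bandits, for both the mutual-information and the variance versions of IDS. We show that the regret is at most $(d-1+o(1))c^*(\theta)\log T$ whenever the mean rewards are distinct and the optimal action is nonzero. We also show that, for every Gaussian prior, the factor $d-1$ cannot be improved. Thus, on these instances, IDS is asymptotically optimal in dimension two, whereas in every higher dimension it can be suboptimal on an open set of parameters.

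## 1 Introduction

The linear bandit is a basic model of sequential decision making in which one action carries information about others. A learner may therefore profit from an action that it knows to be suboptimal. Graves and Lai (1997) quantified this trade-off. Every consistent algorithm incurs regret at least $(c^*(\theta)-o(1))\log T$, where $c^*(\theta)$ is the cost of the cheapest experiment that certifies the optimal action. Lattimore and Szepesvári (2017) showed that optimistic algorithms can exceed this bound by an arbitrarily large factor, even in dimension two, and argued that Thompson sampling shares the defect.

Information-directed sampling (IDS) (Russo and Van Roy, 2018) was designed to take such indirect information into account. It minimizes the squared posterior expected regret divided by the information gained about the optimal action. It needs no confidence level, horizon, or forced exploration, and it has $O(\sqrt{dT\log K})$ Bayesian regret with $K$ actions in dimension $d$. However, this guarantee does not show whether IDS finds the cheapest experiment.

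Kirschner et al. (2021) constructed a frequentist version of IDS that attains the Graves–Lai bound. They also observed that their information gain approximates the variance-based gain of Russo and Van Roy. This raises the question of whether the original Bayesian algorithm is itself asymptotically optimal. To our knowledge, neither a proof nor a counterexample is known in linear bandits, and it is not known whether its regret is within any dimension-dependent factor of the bound.

This paper determines that factor exactly. We show that unmodified IDS is within a factor $d-1$ of the Graves–Lai bound (Theorem 4.5). Conversely, for every Gaussian prior and every nonzero parameter, we construct action sets on which the factor is arbitrarily close to $d-1$, throughout a neighborhood of that parameter (Theorem 4.6). The loss occurs because IDS can test the competing hypotheses one at a time even when it is much cheaper to test them together.

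## 2 Preliminary

**Linear Bandit:** Let $d\ge2$, and let $x_1,\dots,x_K$ be distinct vectors that span $\mathbb R^d$. In round $t$, the learner plays $a_t\in[K]$ and observes $\langle x_{a_t},\theta\rangle$ plus standard Gaussian noise. The parameter $\theta$ is fixed. We assume that the optimal action, with index $*$, is unique, and we write $\Delta_a=\langle x_*-x_a,\theta\rangle$. The noise of the $n$-th play of $a$ is $\xi_{a,n}$. The *noise table* $(\xi_{a,n})$ has independent entries and is independent of the learner's randomization.

**Gaussian Model:** The learner uses a prior $\mathcal N(\mu_0,V_0^{-1})$ with $V_0\succ0$. All quantities below refer to the beginning of round $t$, and we suppress $t$. Let $N_a$ be the number of previous plays of $a$, and let $S_a=\sum_{n\le N_a}\xi_{a,n}$. The posterior is $\mathcal N(m,\Sigma)$, where

$$
\Sigma^{-1}=V=V_0+\sum_aN_ax_ax_a^\top,\qquad V(m-\theta)=V_0(\mu_0-\theta)+\sum_aS_ax_a. \tag{1}
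$$

We write $\|u\|_V^2=u^\top Vu$ and $s_a=\|x_a\|_\Sigma$. Note that $s_a^2\le1/N_a$. Unless stated otherwise, $C$ and $c$ denote positive constants that may depend on the instance, the prior, and fixed tolerances, but not on the round.

**Information Gain:** Let $\vartheta$ be a draw from the posterior, and let $A=\arg\max_a\langle x_a,\vartheta\rangle$. A subscript $t$ denotes posterior probability or expectation. Define

$$
p_b=\Pr\nolimits_t(A=b),\qquad u_b=\mathbb E_t[\vartheta-m\mid A=b],\qquad v(a)=\sum_bp_b\langle x_a,u_b\rangle^2,
$$

where indices with $p_b=0$ are omitted. Russo and Van Roy (2018) use two gains: the variance $v(a)$, and the posterior mutual information $I(a)$ between $A$ and the next observation of $a$. Throughout, $g$ denotes either $v$ or $2I$, and all results hold for both. The factor $2$ does not affect the algorithm.

**Performance Measure:** The pathwise regret is $\tilde R_T=\sum_{t\le T}\Delta_{a_t}$, and the regret is $R_T=\mathbb E[\tilde R_T]$, with $\theta$ held fixed. We call $\alpha\in[0,\infty)^K$ *feasible* if

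$$
\sum_a\alpha_a\langle x_a,u\rangle^2\ge2\quad\text{whenever }\langle x_b-x_*,u\rangle\ge\Delta_b\text{ for some }b\ne*. \tag{2}
$$

The Graves–Lai constant is $c^*=c^*(\theta)=\inf\{\sum_a\alpha_a\Delta_a:\alpha\text{ feasible}\}$. An algorithm with $R_T=o(T^p)$ for all parameters and all $p>0$ satisfies $\liminf R_T/\log T\ge c^*$ (Graves and Lai, 1997; see Kirschner et al., 2021, for this form). We also use the set

$$
\mathcal U=\{u:\langle x_*,u\rangle=0\text{ and }\langle x_b-x_*,u\rangle\ge\Delta_b\text{ for some }b\ne*\}.
$$

It is nonempty because the actions span $\mathbb R^d$ and $d\ge2$. Hence $c^*>0$.

**Expected Improvement over the Leader:** The *leader* $\ell$ is a maximizer of $\langle x_a,m\rangle$. Define

$$
\hat\Delta_a=\langle x_\ell-x_a,m\rangle,\qquad \delta=\mathbb E_t\Big[\max_a\langle x_a-x_\ell,\vartheta\rangle\Big],\qquad P=1-p_\ell,\qquad L=\log(1/P).
$$

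The posterior expected regret of $a$ is $\delta+\hat\Delta_a$. For $a\ne\ell$, let $w_a=\|x_\ell-x_a\|_\Sigma$ and $z_a=\hat\Delta_a/w_a$.

Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and upper tail, and let $\tau(-z)=\int_0^\infty y\phi(z+y)\,dy$. The expected improvement of $a$ over the leader is $w_a\tau(-z_a)$. For $z\ge0$,

$$
\frac{\phi(z)}{2e(1+z)^2}\le\tau(-z)\le\bar\Phi(z)\le e^{-z^2/2}. \tag{3}
$$

The first inequality follows by restricting the integral to $y\le1/(1+z)$. The second holds because the Gaussian mean excess over $z\ge0$ is at most $\sqrt{2/\pi}$. For every $a\ne\ell$, we therefore have

$$
w_a\tau(-z_a)\le\delta\le\sum_{b\ne\ell}w_b\bar\Phi(z_b),\qquad p_a\le\bar\Phi(z_a)\le P\le\sum_{b\ne\ell}\bar\Phi(z_b), \tag{4}
$$

$$
0<\delta\le CP,\qquad L\le z_a^2/2+2\log(1+z_a)+3. \tag{5}
$$

## 3 Literature Review for Regret Analysis of IDS

### 3.1 Bayesian Regret Analysis

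Russo and Van Roy (2016, 2018) bound Bayesian regret through the information ratio. They also compare IDS numerically with the bound of Lai and Robbins (1985) for independent actions, and leave asymptotic optimality open. Singhvi et al. (2026) show that IDS is Bayes optimal to first order in a regime where dimension and horizon grow proportionally. These guarantees average over the prior and do not identify the regret on a fixed instance.

### 3.2 Regret Analysis with Modified Algorithms

Kirschner and Krause (2018) introduced frequentist IDS, which uses confidence bounds in place of posterior expected regret. The closest work to ours is Kirschner et al. (2021). Their algorithm attains $c^*$ by using an explicit exploitation test, discarding the data from exploitation rounds, and weighting alternatives with a vanishing learning rate. Like us, they assume $x_*\ne0$. Posterior probabilities correspond to a learning rate of one, so their online-learning argument does not apply to Bayesian IDS.

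Other algorithms attain $c^*$ by solving or tracking the program (2) (Lattimore and Szepesvári, 2017; Combes et al., 2017; Degenne et al., 2020; Tirinzoni et al., 2020).

### 3.3 Other Related Works

Tong et al. (2026) prove asymptotic optimality of two-draw ReMax for independent actions with distinct means. They bound the time spent with a wrong leader by combining a log-count potential with the integrability of an inverse expected improvement. Our Lemmas A.2 and 4.3 use an argument of the same kind. Converting between expected improvement and standardized gaps through bounds such as (3) is also central to analyses of the expected improvement algorithm (Ryzhov, 2016; Takeno et al., 2025).

Bandyopadhyay et al. (2024) use fluid limits to analyze sampling rules for best-arm identification. Wang et al. (2021) explain why nonsmooth allocation objectives obstruct greedy updates. Our upper bound uses a trace identity familiar from Kiefer and Wolfowitz (1960), and our lower bound is built on the weighing designs of Hotelling (1944).

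## 4 Bayesian IDS

This section states the algorithm and then gives matching upper and lower bounds on its regret.

### 4.1 Algorithm

IDS selects a distribution over actions by solving

$$
\pi\in\arg\min_{\pi}\frac{\big(\delta+\sum_a\pi_a\hat\Delta_a\big)^2}{\sum_a\pi_ag(a)}. \tag{6}
$$

Ties may be broken by any measurable rule.

> **Algorithm 1: IDS (Russo and Van Roy, 2018)**
>
> **Require:** actions $x_1,\dots,x_K$, prior $\mathcal N(\mu_0,V_0^{-1})$, and gain $g\in\{v,2I\}$.
>
> For $t=1,2,\dots$:
> 1. Compute the posterior, $\delta$, $\hat\Delta_a$, and $g(a)$.
> 2. Compute $\pi$ by (6).
> 3. Play $a_t\sim\pi$ and observe its reward.

### 4.2 Regret Analysis

We first show that IDS plays only actions with the largest gain per unit of slightly shifted gap. The inequality $\sum_a\pi_a\hat\Delta_a\le\delta$ below is the almost-greedy property used by Kirschner et al. (2021).

**Lemma 4.1.** *In every round, there are $\lambda>0$ and $\zeta\in[0,\delta/2]$ such that*

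$$
g(a)\le\lambda(\hat\Delta_a+\zeta)\quad\text{for all }a,\text{ with equality if }\pi_a>0.
$$

*Moreover, $\sum_a\pi_a\hat\Delta_a\le\delta$ and $\sum_a\pi_ag(a)\ge\lambda\delta/2$.*

*Proof.* Let $D=\delta+\sum_a\pi_a\hat\Delta_a$ and $G=\sum_a\pi_ag(a)$. Since $\delta>0$, Lemma A.1 shows that some gain is positive, so $G>0$. The derivative of $\log(D^2/G)$ toward the point mass at $a$ is nonnegative. This is the stated inequality with $\lambda=2G/D$ and $\zeta=\delta-D/2$. Both sides have $\pi$-average $G$, so equality holds on the support. Taking $a=\ell$ gives $\zeta\ge0$, that is, $D\le2\delta$. The remaining claims follow from $\delta\le D\le2\delta$. ∎

Next, when the leader is probably optimal, both gains are close to a weighted average over its most plausible competitors.

**Lemma 4.2.** *Suppose that $L\ge1$ and $\max_as_a^2\le C_0/L$. Let $\mathcal B=\{b\ne\ell:p_b\ge P/L\}$. Then $1-K/L\le\sum_{b\in\mathcal B}p_b/P\le1$, and every $b\in\mathcal B$ satisfies*

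$$
\langle x_b-x_\ell,u_b\rangle\ge\hat\Delta_b,\qquad\|u_b\|_V^2\le2L+2\log L.
$$

*Furthermore, for a constant $C_1$ that depends only on $C_0$ and $K$,*

$$
\Big|\frac{g(a)}P-\sum_{b\in\mathcal B}\frac{p_b}P\langle x_a,u_b\rangle^2\Big|\le\frac{C_1}L\quad\text{for all }a.
$$

See Appendix B.1 for the proof.

#### 4.2.1 Regret Upper Bound

For $\eta\in(0,1)$, we call round $t$ *$\eta$-regular* if

$$
\ell=*,\qquad\max_a|\hat\Delta_a-\Delta_a|\le\eta,\qquad1/\eta\le L\le(1+\eta)\log t,\qquad N_*\ge L^2.
$$

Although IDS has no forced exploration, almost all of its suboptimal plays occur in regular rounds.

**Lemma 4.3.** *Let $Y_\eta$ be the total number of suboptimal plays in rounds that are not $\eta$-regular. Then $Y_\eta<\infty$ almost surely. If the means $\langle x_a,\theta\rangle$ are pairwise distinct, then $\mathbb E[Y_\eta]<\infty$.*

In regular rounds, each suboptimal play is efficient against some nearly closest alternative.

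**Lemma 4.4.** *Fix $a\ne*$. Consider a sequence of rounds with $\pi_a>0$, of which the $j$-th is $\eta_j$-regular, where $\eta_j\to0$.*

1. *For every fixed $u'\in\mathcal U$, we have $2L\le(1+o(1))\|u'\|_V^2$.*
2. *Along a subsequence, there are vectors $u^{(j)}\to u\in\mathcal U$ such that $\|u^{(j)}\|_V^2\le(2+o(1))L$ and $\langle x_a,u\rangle^2\ge2\Delta_a/c^*$.*

See Appendices B.2 and B.3 for the proofs. We now combine these lemmas through a fluid limit.

**Theorem 4.5.** *Suppose that $x_*\ne0$. For every Gaussian prior, IDS satisfies*

$$
\limsup_{T\to\infty}\frac{\tilde R_T}{\log T}\le(d-1)\,c^*(\theta)\quad\text{almost surely}.
$$

*If the means are pairwise distinct, then also*

$$
\limsup_{T\to\infty}\frac{R_T}{\log T}\le(d-1)\,c^*(\theta).
$$

*Proof.* Fix a sample path on which $Y_\eta<\infty$ for all rational $\eta$. We may assume that there are infinitely many suboptimal plays, at times $t_1<t_2<\cdots$. For large $j$, round $t_j$ is $\eta_j$-regular with $\eta_j\to0$. Write $N_a(j)$ and $L_j$ for the values in that round. Since $L_j\le(1+o(1))\log t_j$, the first claim follows once we prove

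$$
\limsup_{J\to\infty}\frac{\sum_a\Delta_aN_a(J)}{L_J}\le(d-1)c^*. \tag{7}
$$

*Step 1: fluid limit.* Take a sequence of $J$ that attains the limit superior. By the Arzelà–Ascoli theorem applied to linear interpolations, along a subsequence we have

$$
N_a(\lceil rJ\rceil)/J\to n_a(r)\quad\text{uniformly in }r\in(0,1],\text{ for all }a\ne*.
$$

Each $n_a$ is nondecreasing and Lipschitz, and $\sum_{a\ne*}n_a(r)=r$. Define

$$
F(r,u)=\frac12\sum_{a\ne*}n_a(r)\langle x_a,u\rangle^2,\qquad f(r)=\inf_{u\in\mathcal U}F(r,u).
$$

The function $f$ is finite, nonnegative, and nondecreasing. Hence it is differentiable almost everywhere, and $\int_0^1f'\le f(1)$.

*Step 2: closest alternatives.* Fix $r\in(0,1)$ at which $f$ and all $n_a$ are differentiable, and fix $a$ with $n_a'(r)>0$. Let $j_J$ be the first index $j\ge rJ$ with $a_{t_j}=a$. Since $n_a(r')>n_a(r)$ for all $r'>r$, we have $j_J/J\to r$.

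Apply Lemma 4.4 to the rounds $t_{j_J}$. Along a further subsequence, it gives $u\in\mathcal U$ with $\langle x_a,u\rangle^2\ge2\Delta_a/c^*$ and

$$
F(r,u)\le\liminf\frac{L_{j_J}}J\le\limsup\frac{L_{j_J}}J\le F(r,u')\quad\text{for all }u'\in\mathcal U. \tag{8}
$$

The last inequality uses $\langle x_*,u'\rangle=0$. Therefore, the nonnegative function $F(\cdot,u)-f(\cdot)$ vanishes at $r$, and so does its derivative.

*Step 3: trace bound.* Let $\bar x_b$ be the projection of $x_b$ onto $x_*^\perp$, and let $H=\sum_{b\ne*}n_b'(r)\bar x_b\bar x_b^\top$. Step 2 gives $u^\top Hu=2f'(r)$. Since $\bar x_a$ lies in the range of $H$, the Cauchy–Schwarz inequality with the pseudoinverse $H^+$ gives

$$
\frac{2\Delta_a}{c^*}\le\langle\bar x_a,u\rangle^2\le2f'(r)\,\bar x_a^\top H^+\bar x_a.
$$

The right-hand side no longer involves $u$. Multiplying by $n_a'(r)$ and summing over $a$, we obtain

$$
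\sum_{a\ne*}\Delta_an_a'(r)\le c^*f'(r)\operatorname{tr}(H^+H)\le(d-1)c^*f'(r).
$$

Integration gives $0<\sum_{a\ne*}\Delta_an_a(1)\le(d-1)c^*f(1)$. Finally, pass to a subsequence on which $a_{t_J}$ is constant. The argument for (8), with $j_J=J$, gives $L_J/J\to f(1)$ along a further subsequence. This proves (7).

*Step 4: expectation.* Fix $\eta\in(0,1)$ with $\eta\le\min_{a\ne*}\Delta_a/2$. By Lemma A.2, a suboptimal action $a$ played in an $\eta$-regular round $t$ has $N_a\le C\log t$. Hence $\tilde R_T/\log T\le C(1+Y_\eta)$ for $T\ge2$. For distinct means, this bound is integrable, and the reverse Fatou lemma completes the proof. ∎

For $d=2$, Theorem 4.5 matches the Graves–Lai bound. In particular, IDS is asymptotically optimal on the two-dimensional instance on which Lattimore and Szepesvári (2017) showed that optimism fails. If $x_*=0$, the same proof gives the factor $d$.

#### 4.2.2 Regret Lower Bound

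The next theorem shows that the trace bound in Step 3 cannot be improved.

**Theorem 4.6.** *Fix $d\ge2$, a Gaussian prior, a parameter $\theta^\circ\ne0$, and $\epsilon>0$. There are a finite action set and an open neighborhood of $\theta^\circ$ such that, for every $\theta$ in this neighborhood, the means are pairwise distinct, $x_*\ne0$, and IDS satisfies*

$$
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge(d-1-\epsilon)\,c^*(\theta).
$$

See Appendix C for the proof. The construction has $d-1$ alternatives, one for each coordinate orthogonal to $x_*$. *Broad* probes measure all these coordinates together. A *narrow* probe measures only one coordinate. It does so slightly more efficiently than a broad probe, and in a much larger step.

IDS prefers a narrow probe unless two alternatives have comparable posterior probabilities. Such near ties are short-lived, so narrow probes account for almost all of the regret. IDS thus pays separately for $d-1$ tests that broad probes would perform for about the price of one.

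Combining the two theorems gives the exact factor.

**Corollary 4.7.** *For every $d\ge2$, every Gaussian prior, and every $\theta\ne0$,*

$$
\sup\ \limsup_{T\to\infty}\frac{R_T}{c^*(\theta)\log T}=d-1,
$$

*where the supremum is over finite spanning action sets with pairwise distinct means and $x_*\ne0$.*

## 5 Conclusion

We compared the original Bayesian IDS algorithm with the Graves–Lai bound in Gaussian linear bandits. On instances with distinct means and a nonzero optimal action, the worst-case asymptotic ratio is exactly $d-1$, for both standard gains and every Gaussian prior. IDS therefore avoids the unbounded loss of optimistic algorithms. However, it must be modified to be asymptotically optimal beyond dimension two.

**Limitation and Future Work:** First, when suboptimal actions have equal means, we prove only the almost-sure upper bound. Second, the fluid-limit argument gives no finite-time rate. Third, our hard instances use actions of very different norms, and the ratio may be smaller for well-conditioned action sets. Lastly, the analysis relies on the Gaussian likelihood, and other reward models remain open.

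## Appendix A: Auxiliary Lemmas

We use two published facts.

- Conditioning a Gaussian vector on a convex set of positive probability does not increase the variance of any linear functional (Brascamp and Lieb, 1976).
- Every law $\nu$ on $\mathbb R$ satisfies $\mathcal W_2^2(\nu,\mathcal N(\mu,s^2))\le2s^2\,\mathrm{KL}(\nu\|\mathcal N(\mu,s^2))$, where $\mathcal W_2$ is the quadratic Wasserstein distance (Talagrand, 1996).

**Lemma A.1.** *Let $\delta_b=\mathbb E_t[\langle x_b-x_\ell,\vartheta\rangle\mid A=b]\ge0$. Then $\delta=\sum_bp_b\delta_b$, and*

$$
\langle x_b-x_\ell,u_b\rangle=\hat\Delta_b+\delta_b,\qquad\|u_b\|_V^2\le2\log(1/p_b), \tag{9}
$$

$$
\frac{v(a)}{1+s_a^2}\le g(a)\le\min\big\{v(a)+3s_a^2P,\ 2s_a^2P\log(eK/P)\big\}. \tag{10}
$$

*Proof.* The identities follow from the definitions. By Jensen's inequality,

$$
e^{\|u_b\|_V^2}\le\mathbb E_t\big[e^{\langle Vu_b,\vartheta-m\rangle}\mid A=b\big]\le e^{\|u_b\|_V^2/2}/p_b,
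$$

which proves (9). Also, $p_\ell\log(1/p_\ell)\le P$, and hence $\sum_bp_b\log(1/p_b)\le P\log(eK/P)$. Together with $\langle x_a,u_b\rangle^2\le s_a^2\|u_b\|_V^2$, this proves (10) for $g=v$.

Now let $g=2I$. Let $Q$ be the predictive law of the observation of $a$, and let $Q_b$ be its law given $A=b$. Then $g(a)=\sum_bp_b\,2\mathrm{KL}(Q_b\|Q)$. The law $Q$ is Gaussian with variance $1+s_a^2$, so

$$
2\mathrm{KL}(Q_b\|Q)=\log\big(2\pi(1+s_a^2)\big)+\frac{\operatorname{Var}(Q_b)+\langle x_a,u_b\rangle^2}{1+s_a^2}-2\mathsf h(Q_b),
$$

where $\mathsf h$ is differential entropy. We have $\log(2\pi e)\le2\mathsf h(Q_b)\le\log(2\pi e\operatorname{Var}(Q_b))$. Moreover, $\operatorname{Var}(Q_b)\le1+s_a^2$ because $\{A=b\}$ is convex up to a null set. Therefore,

$$
\frac{\langle x_a,u_b\rangle^2}{1+s_a^2}\le2\mathrm{KL}(Q_b\|Q)\le\langle x_a,u_b\rangle^2+s_a^2. \tag{11}
$$

Next, couple the conditional and unconditional laws of $\langle x_a,\vartheta\rangle$ optimally. By joint convexity of KL, $2\mathrm{KL}(Q_b\|Q)$ is at most their squared Wasserstein distance. Their density ratio is at most $1/p_b$, so Talagrand's inequality gives

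$$
2\mathrm{KL}(Q_b\|Q)\le2s_a^2\log(1/p_b). \tag{12}
$$

The lower bound in (10) follows from (11). The first upper bound follows from (11) for $b\ne\ell$ and (12) for $b=\ell$. The second follows from (12) for all $b$. ∎

For a fixed $\varepsilon>0$, we call a round *separated* if $\hat\Delta_a\ge\varepsilon$ for all $a\ne\ell$.

**Lemma A.2.** *In a separated round, every $a\ne\ell$ with $\pi_a>0$ satisfies $N_a\le C(1+L)$. Furthermore, let $\beta\in(0,1]$ be a function of the noise table. Conditionally on the table:*

1. *the expected number of rounds with $\delta\ge\beta$ is at most $C\beta^{-2}\log(e+1/\beta)$;*
2. *the expected number of separated rounds with $\delta\ge\beta$ is at most $C\beta^{-1}\log^2(e+1/\beta)$.*

*Proof.* Let $\bar s^2=\sum_a\pi_as_a^2$. Lemmas 4.1 and A.1 give, for $b\ne\ell$,

$$
p_b(\hat\Delta_b+\delta_b)^2\le2v(b)+2v(\ell)\le C\lambda(\hat\Delta_b+\delta),\qquad\lambda\delta\le C\bar s^2P(1+L). \tag{13}
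$$

Choose $b$ with $p_b\delta_b\ge\delta/K$. Then $\hat\Delta_b+\delta\le K(\hat\Delta_b+\delta_b)$, so $\lambda\ge c\delta$. Since $P(1+L)\le1$, we obtain $\bar s^2\ge c\delta^2$.

In a separated round, choose instead $b\ne\ell$ with $p_b\ge P/K$. Since $\delta$ is bounded and $\hat\Delta_b\ge\varepsilon$, (13) gives $\lambda\ge cP$. By (5) and (13), $\bar s^2\ge c\delta/\log(e+1/\delta)$. If $a\ne\ell$ and $\pi_a>0$, then

$$
cP\le\lambda\hat\Delta_a\le g(a)\le Cs_a^2P(1+L),
$$

which gives $N_a\le C(1+L)$.

It remains to count the rounds with $\bar s^2\ge\beta'$ for a given $\beta'>0$. In each such round, $\sum_a\pi_as_a^2\mathbf 1\{s_a^2\ge\beta'/2\}\ge\beta'/2$. On the other hand, $s_a^2\le C/(1+N_a)$ implies that, on every path,

$$
\sum_ts_{a_t}^2\mathbf 1\{s_{a_t}^2\ge\beta'/2\}\le C\log(e+1/\beta').
$$

Given the table and the past, $a_t$ has law $\pi$. Hence the conditional expected number of these rounds is at most $C\log(e+1/\beta')/\beta'$. Taking $\beta'=c\beta^2$ and $\beta'=c\beta/\log(e+1/\beta)$ proves the two claims. ∎

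**Lemma A.3.** *For every $\varepsilon>0$, there is a function $W\ge1$ of the noise table such that $\mathbb E[W^qe^W]<\infty$ for all $q\ge0$ and, in every round,*

$$
|\langle x_a-x_b,m-\theta\rangle|\le\varepsilon+\|x_a-x_b\|_\Sigma\sqrt{2W}\quad\text{for all }a,b.
$$

*Proof.* We first recall why $\|N_a\Sigma x_a\|$ is bounded uniformly in the counts (Stewart, 1989). Write $V=\sum_j\kappa_jy_jy_j^\top$, where the fixed family $(y_j)$ consists of the actions and $d$ vectors that decompose $V_0$. Let $J$ range over index sets of size $d-1$, and put $\kappa_J=\prod_{j\in J}\kappa_j$. For any vector $y$, the Cauchy–Binet formula gives

$$
(\det V)\,y^\top\Sigma x_a=\sum_J\kappa_J\det[y_J,y]\det[y_J,x_a],\qquad\det V\ge N_a\sum_J\kappa_J\det[y_J,x_a]^2.
$$

Thus $|N_ay^\top\Sigma x_a|$ is at most the largest ratio $|\det[y_J,y]/\det[y_J,x_a]|$ with a nonzero denominator. This bound does not depend on the counts.

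For $\varepsilon'>0$, split $S_a=S_a'+S_a''$ with $|S_a'|=(|S_a|-\varepsilon'N_a)_+$ and $|S_a''|\le\varepsilon'N_a$. If $\varepsilon'$ is small enough, the terms $S_a''$ in (1) contribute at most $\varepsilon$ to the error of each difference of means. By the Cauchy–Schwarz inequality, the other terms contribute at most $\|x_a-x_b\|_\Sigma\sqrt{2W}$, where

$$
W=1+\frac12\|\mu_0-\theta\|_{V_0}^2+\sum_aW_a,\qquad W_a=\sup_{n\ge1}\frac{\big(|\sum_{i\le n}\xi_{a,i}|-\varepsilon'n\big)_+^2}{2n}.
$$

For $r>0$, a union bound gives

$$
\Pr(W_a>r)\le\sum_n2e^{-(\sqrt{2r}+\varepsilon'\sqrt n)^2/2}\le Ce^{-r-\varepsilon'\sqrt{2r}}.
$$

Hence $\mathbb E[(1+W_a)^qe^{W_a}]<\infty$. The claim follows because the $W_a$ are independent. ∎

## Appendix B: Proofs for the Upper Bound

### B.1 Proof of Lemma 4.2

The bounds on the total weight follow from the definition of $\mathcal B$, and the bounds on $u_b$ follow from (9). In addition, (9) gives

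$$
p_b\langle x_a,u_b\rangle^2\le(2C_0/L)\,p_b\log(1/p_b).
$$

For $b\in\mathcal B$, this is at most $4C_0p_b$. For $b=\ell$, it is at most $2C_0P/L$. For every other $b$, it is at most $4C_0P/L$, because $p\log(1/p)$ increases on $[0,1/e]$. This proves the expansion for $v$ and shows that $v(a)\le4KC_0P$. Finally, (10) gives $|g(a)-v(a)|\le s_a^2(v(a)+3P)$, which proves the expansion for $g$. ∎

### B.2 Proof of Lemma 4.3

Let $\Gamma$ be the smallest nonzero difference between two means. Use Lemmas A.2 and A.3 with $\varepsilon=\min\{\Gamma/4,\eta/2\}$. Because the optimal action is unique, the following three cases cover all rounds.

*Case 1: some $b\ne\ell$ has $\hat\Delta_b<\varepsilon$ and $\Delta_b\ne\Delta_\ell$.* Here $|\langle x_\ell-x_b,m-\theta\rangle|\ge3\varepsilon$. Hence $w_b\sqrt{2W}\ge2\varepsilon$ and $z_b^2\le W/2$. By (3) and (4), $\delta\ge cW^{-3/2}e^{-W/4}$. By Lemma A.2, the expected number of these rounds is at most $C\,\mathbb E[W^4e^{W/2}]<\infty$.

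*Case 2: $\ell\ne*$.* Here $\langle x_*-x_\ell,\theta-m\rangle\ge4\varepsilon+\hat\Delta_*$. Hence $w_*\sqrt{2W}\ge3\varepsilon+\hat\Delta_*$. This gives $z_*^2\le2W$ and $\delta\ge cW^{-3/2}e^{-W}$. By Lemma A.2, there are almost surely finitely many such rounds, and the expected number of separated ones is at most $C\,\mathbb E[W^{7/2}e^W]<\infty$. If the means are distinct, every round that is not separated belongs to Case 1.

*Case 3: $\ell=*$ and the round is separated.* Suppose that $|\hat\Delta_b-\Delta_b|>\eta$ for some $b$. Then $w_b\sqrt{2W}\ge\varepsilon$, and

$$
z_b\le(\Delta_b+\varepsilon)/w_b+\sqrt{2W}\le C\sqrt W.
$$

By (5), $L\le CW$. By the first claim of Lemma A.2, for any constant $C'$, the rounds of Case 3 with $L\le C'W$ contain at most $CW$ suboptimal plays. This number is integrable. We may therefore assume that all gap estimates are $\eta$-accurate and that $L$ exceeds $1/\eta$ and any other fixed constant.

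By Lemma 4.1 and (5), $1-\pi_*\le\delta/\varepsilon\le Ce^{-L}\le1/2$. The rounds with $L>(1+\eta)\log t$ thus contain at most $C\sum_tt^{-1-\eta}$ suboptimal plays in expectation. In the rounds with $N_*<L^2$, we have $1-\pi_*\le C\pi_*e^{-\sqrt{N_*}}$. The expected sum of this quantity is at most $C\sum_{n\ge0}e^{-\sqrt n}$. All remaining rounds are $\eta$-regular. ∎

### B.3 Proof of Lemma 4.4

Since $L\to\infty$, (5) gives $\delta\to0$ and $z_b^2\ge(2-o(1))L$ for all $b\ne*$. For $u'\in\mathcal U$, some $b\ne*$ satisfies $\Delta_b\le\langle x_b-x_*,u'\rangle\le w_b\|u'\|_V$. Hence $z_b\le(1+o(1))\|u'\|_V$, which proves the first claim.

We also have $w_b^2\le C/L$ and $s_*^2\le L^{-2}$, so Lemma 4.2 applies. Let $\alpha$ be feasible. Applying (2) to $(\Delta_b/\hat\Delta_b)u_b$ for each $b\in\mathcal B$, and then Lemma 4.1, we obtain

$$
(2-o(1))P\le\sum_i\alpha_ig(i)\le\lambda\Big(\sum_i\alpha_i\Delta_i+o(1)\Big).
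$$

Since $\alpha$ is arbitrary, $\liminf\lambda/P\ge2/c^*$. Since $\pi_a>0$, we have $g(a)\ge\lambda\hat\Delta_a$. By Lemma 4.2, some $b\in\mathcal B$ therefore satisfies $\langle x_a,u_b\rangle^2\ge2\Delta_a/c^*-o(1)$.

Set $u^{(j)}=u_b$, so that $\|u^{(j)}\|_V^2\le(2+o(1))L$. For every action $i$, we have $|\langle x_i,u^{(j)}\rangle|\le s_i\|u^{(j)}\|_V\le C$. The actions span $\mathbb R^d$, so these vectors are bounded. The same inequality gives $\langle x_*,u^{(j)}\rangle\to0$. Pass to a subsequence on which $b$ is constant and $u^{(j)}$ converges. Since $\langle x_b-x_*,u^{(j)}\rangle\ge\hat\Delta_b\to\Delta_b$, the limit belongs to $\mathcal U$. ∎

## Appendix C: Proof of Theorem 4.6

### C.1 Construction

Let $k=d-1$. We choose, in this order, a small $\rho\in(0,1/10]$, a small $\eta\in(0,\rho]$, a large $M$, and a large integer $n_0$. In this appendix:

- constants in $O(\cdot)$ depend only on $k$;
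- $C$ and $c$ may depend on everything fixed before $n_0$;
- $o(1)$ refers to $n_0\to\infty$, uniformly over the rounds and parameters considered.

Let $h_i=1+\rho2^{i-k}$ for $i\in[k]$. Both IDS and $c^*$ are invariant under an invertible linear change of the parameter, with the dual change of the actions. We may therefore choose coordinates in which

$$
\theta^\circ=(-h_1,\dots,-h_k,1),\qquad u^\top V_0u=\kappa_0u_d^2+n_0\sum_{i\le k}(u_i+h_iu_d)^2,
$$

where $\kappa_0=\|\theta^\circ\|_{V_0}^2$. To obtain them, complete $\theta^\circ$ to a $V_0$-orthogonal basis, rescale the other basis vectors, and apply a shear. The actions are as follows, where $e_1,\dots,e_d$ is the standard basis.

| Action | Vector | Gap at $\theta^\circ$ |
|---|---|---|
| optimal | $e_d$ | $0$ |
| rival $i\in[k]$ | $e_d+\eta^2e_i$ | $\eta^2h_i$ |
| broad probe $\sigma\in\{\pm1\}^k$ | $(1-1/\eta)e_d+\sum_i\sigma_ie_i$ | $1/\eta+\sum_i\sigma_ih_i$ |
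| narrow probe $i\in[k]$ | $(1-M^2/\eta)e_d+(1+\rho)Me_i$ | $M^2/\eta+(1+\rho)Mh_i$ |

The sums $\sum_i\sigma_ih_i$ are distinct, so all means at $\theta^\circ$ are distinct. They are also nonzero. Our neighborhood is $\{\theta:\|\theta-\theta^\circ\|_{V_0}<1/n_0\}$. On it, $\theta=\theta^\circ+o(1)$ and $\|\mu_0-\theta\|_{V_0}\le C$. In particular, the means remain distinct. Fix such a $\theta$.

To bound $c^*$, put total mass $2$ uniformly on the broad probes and mass $\alpha_*$ on $x_*$. The matrix $H=\sum_a\alpha_ax_ax_a^\top$ is diagonal, and its first $k$ diagonal entries equal $2$. As $\alpha_*\to\infty$, the quantity $2\|x_b-x_*\|_{H^{-1}}^2$ tends to $\eta^4$ for a rival, $k$ for a broad probe, and $(1+\rho)^2M^2$ for a narrow probe. Each limit is strictly smaller than $\Delta_b^2$. By the Cauchy–Schwarz inequality, $\alpha$ is feasible for large $\alpha_*$. Hence

$$
c^*(\theta)\le2(1+\rho)/\eta. \tag{14}
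$$

### C.2 Behavior in Nominal Rounds

Choose $B_0$ so that, with probability at least $1-\rho$, the inequalities

$$
S_a^2\le B_0N_a\log(1+N_a)\quad\text{for all }a \tag{15}
$$

hold in every round. A union bound over the noise table shows that $B_0$ depends only on $K$ and $\rho$.

Let $n$ be the number of previous suboptimal plays, and let $\Lambda=\min_{i\le k}V_{ii}\ge n_0$. We call a round *nominal* if (15) holds in it and

$$
\max_{i\le k}V_{ii}\le3\Lambda,\qquad n\le\eta\Lambda,\qquad N_*\ge\Lambda^4. \tag{16}
$$

We first describe the posterior in a nominal round. Let $\bar V$ be the upper-left $k\times k$ block of $V$. Its off-diagonal entries are at most $n\le\eta\Lambda$ in absolute value. Hence $\bar V^{-1}=\operatorname{diag}(1/V_{ii})+O(\eta/\Lambda)$. Block inversion gives

$$
\Sigma=\begin{pmatrix}\bar V^{-1}&0\\0&0\end{pmatrix}+\Sigma_{dd}\,\psi\psi^\top,\qquad\psi=\big(-\bar V^{-1}(V_{id})_{i\le k},\ 1\big).
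$$

Here $\Sigma_{dd}\le1/N_*\le\Lambda^{-4}$, and $\|\psi\|\le C$ because $|V_{id}|\le C\Lambda$. Therefore, for $i\le k$,

$$
\|\Sigma\|\le\frac2\Lambda,\qquad\|\Sigma e_d\|\le\frac C{N_*},\qquad\Sigma_{ii}=\frac{1+O(\eta)}{V_{ii}},\qquad\frac{\Sigma e_i}{\Sigma_{ii}}=e_i+O(\eta),\qquad\frac{\Sigma_{di}}{\Sigma_{ii}}=o(1). \tag{17}
$$

In the expression for $V(m-\theta)$ in (1), the term $S_*e_d$ has norm at most $CN_*^{2/3}$. The other terms have total norm at most $C(\sqrt{n_0}+n^{2/3})\le C\Lambda^{2/3}$. Thus

$$
m=\theta^\circ+o(1),\qquad|m_d-\theta_d|\le C\Lambda^{-4/3}. \tag{18}
$$

In particular, $\ell=*$ and $\hat\Delta_a\ge c$ for all $a\ne*$. Lemma 4.1, (3), and (4) then give

$$
1-\pi_*\le Ce^{-c\Lambda}. \tag{19}
$$

Below, $z_i$, $p_i$, and $u_i$ refer to rival $i$. Let $Z_i=z_i^2/2=m_i^2/(2\Sigma_{ii})$.

**Lemma C.1.** *In a nominal round, the following hold.*

1. *No rival is played.*
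2. *Narrow probe $i$ is played only if $V_{ii}\le2\Lambda$.*
3. *A broad probe is played only if $|Z_i-Z_j|\le\log(2k^2/\rho)$ for some $i\ne j$.*

*Proof.* By (4), (5), and (17), we have $c\Lambda\le L\le\Lambda$. Hence Lemma 4.2 applies with $C_0$ independent of $n_0$. Every probe $a$ satisfies $z_a^2\ge\Lambda/(8k\eta^2)\ge4L$. Thus $p_a\le e^{-2L}<P/L$, so $\mathcal B$ contains only rivals.

For $i\in\mathcal B$, Lemma 4.2 and (5) give $\|u_i\|_V^2\le z_i^2+C\log\Lambda$ and $\langle e_i,u_i\rangle\ge|m_i|$. The vector $u_i^\circ=|m_i|\Sigma e_i/\Sigma_{ii}$ satisfies $u_i^\top Vu_i^\circ\ge\|u_i^\circ\|_V^2=z_i^2$. Hence $\|u_i-u_i^\circ\|_V^2\le C\log\Lambda$. By (17) and (18),

$$
u_i=h_ie_i+O(\eta),\qquad\langle e_d,u_i\rangle=o(1).
$$

Let $\omega_i=p_i/P$ for $i\in\mathcal B$ and $\omega_i=0$ otherwise. Put $\Omega=\sum_i\omega_ih_i^2$, which is at least $1$ for large $n_0$. By Lemma 4.1, a suboptimal action that is played maximizes the score $g(a)/(\eta P(\hat\Delta_a+\zeta))$ among suboptimal actions. By Lemma 4.2, this score is

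- $O(\eta)$ for a rival;
- $\Omega+O(\eta)$ for a broad probe;
- $(1+\rho)^2\omega_ih_i^2+O(\eta)$ for narrow probe $i$.

This proves the first claim.

For all $i$ and $j$, (4) gives $\bar\Phi(z_i)\ge\omega_iP\ge\omega_i\bar\Phi(z_j)$. Since $e^{z^2/2}\bar\Phi(z)$ is decreasing,

$$
Z_i\le Z_j+\log(1/\omega_i). \tag{20}
$$

If narrow probe $i$ is played, comparing its score with that of a broad probe gives $\omega_i\ge1/2$. Since $Z_j=(1+O(\eta))h_j^2V_{jj}/2$ for every $j$, (20) proves the second claim.

Suppose that a broad probe is played. Let $i$ maximize $\omega_ih_i^2$, so that $\omega_ih_i^2\ge1/k$. Comparing scores gives $\Omega-\omega_ih_i^2\ge2\rho/k-O(\eta)\ge\rho/k$. Hence there is $j\ne i$ such that both $\omega_i$ and $\omega_j$ are at least $\rho/(2k^2)$. Now (20) proves the third claim. ∎

**Lemma C.2.** *There is an integer $B$, depending only on $k$ and $\rho$, with the following property. Consider $B$ successive suboptimal plays whose noises all have absolute value at most $\eta$. If all rounds from the first to the last of these plays are nominal, then at least one of them is a narrow probe.*

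*Proof.* Suppose not. By Lemma C.1, all of them are broad probes. Consider one such probe $x$, with observation $y$, and put

$$
\tilde\xi=y-\langle x,m\rangle,\qquad\chi_i=\langle x,\Sigma e_i\rangle/\Sigma_{ii},\qquad\kappa=1/(1+\|x\|_\Sigma^2).
$$

By (17) and (18), $\tilde\xi=O(\eta)$, $|\chi_i|=1+O(\eta)$, and $\kappa=1-o(1)$. The posterior update replaces $m_i$ by $m_i+\kappa\Sigma_{ii}\chi_i\tilde\xi$ and $\Sigma_{ii}$ by $\Sigma_{ii}(1-\kappa\Sigma_{ii}\chi_i^2)$. Thus $Z_i$ increases by

$$
\frac{\kappa m_i^2\chi_i^2+2\kappa m_i\chi_i\tilde\xi+\kappa^2\Sigma_{ii}\chi_i^2\tilde\xi^2}{2(1-\kappa\Sigma_{ii}\chi_i^2)}=\frac{h_i^2}2+O(\eta).
$$

The optimal plays before the next suboptimal play observe only the last coordinate. They leave $\bar V$, $\psi$, and $\Lambda$ unchanged, and they move $m$ by $\psi$ times the change in $m_d$. By (18), their total effect on $m_i$ is at most $C\Lambda^{-4/3}$. Their total effect on $\Sigma_{ii}$ is at most $C\Lambda^{-4}$. Hence they change $Z_i$ by $o(1)$.

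For $i<j$, we have $(h_j^2-h_i^2)/2\ge\rho2^{1-k}$. Therefore, for small $\eta$, the difference $Z_j-Z_i$ increases by at least $\rho2^{-k}$ from each of these plays to the next. Each pair can then satisfy the third condition of Lemma C.1 at no more than $1+2^{k+1}\rho^{-1}\log(2k^2/\rho)$ of the plays. Taking $B$ larger than $k^2$ times this number gives a contradiction. ∎

### C.3 Persistence of Nominal Rounds

Let $T_0=n_0^5$. We define four events. The first is the event $E_1$ that (15) holds in every round. Its probability is at least $1-\rho$.

*Initial phase.* Consider a round with $\sqrt{n_0}\le t<T_0$ in which (15) holds. By (1) and the Cauchy–Schwarz inequality,

$$
\|m-\theta\|_V^2\le\|\mu_0-\theta\|_{V_0}^2+\sum_{a:N_a>0}S_a^2/N_a\le C\log n_0.
$$

Some action $a$ has $N_a\ge(t-1)/K$. The quadratic form $\sum_{i\le k}(u_i+h_iu_d)^2+\langle x_a,u\rangle^2$ in the coordinates of $u$ is positive definite, because $\langle x_a,\theta^\circ\rangle\ne0$. Hence the smallest eigenvalue of $V$ is at least $c\sqrt{n_0}$, and $m=\theta^\circ+o(1)$. As in (19), $1-\pi_*\le Ce^{-c\sqrt{n_0}}$. Thus the event $E_2$ that no such round contains a suboptimal play has probability $1-o(1)$.

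*Optimal plays.* In a nominal round $t$ with $N_*<\Lambda^5$, we have $t=n+N_*+1\le3\Lambda^5$. Let $E_3$ be the event that no such round with $t\ge T_0$ contains a suboptimal play. By (19), its probability is at least $1-C\sum_{t\ge T_0}e^{-ct^{1/5}}=1-o(1)$.

*Quiet blocks.* Each action is chosen before its noise is revealed. Therefore, the noises of the successive suboptimal plays from round $T_0$ onward are independent standard Gaussians. If there are finitely many, append independent ones. Divide this sequence into blocks of length $B$, and call a block *quiet* if all its entries have absolute value at most $\eta$.

Blocks are independently quiet with a probability $q>0$ that depends only on $B$ and $\eta$. Let $E_4$ be the event that, for every $j$, at least $qj/2-B_1$ of the first $j$ blocks are quiet. By the strong law of large numbers, we can choose $B_1$ so that $\Pr(E_4)\ge1-\rho$. None of $B$, $q$, and $B_1$ depends on $M$ or $n_0$. We now fix $M$ such that

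$$
M^2\ge12kB/(q\eta).
$$

For large $n_0$, the event $E=E_1\cap E_2\cap E_3\cap E_4$ has probability at least $1-3\rho$.

**Lemma C.3.** *On $E$, every round $t\ge T_0$ is nominal.*

*Proof.* In round $T_0$, the events $E_1$ and $E_2$ give $n\le\sqrt{n_0}$. Hence $n_0\le V_{ii}\le n_0+C\sqrt{n_0}$ for $i\le k$, and (16) holds.

Suppose that rounds $T_0,\dots,t$ are nominal. If $a_t=*$, then (16) is preserved. Otherwise, $a_t$ is a probe by Lemma C.1, and we check the three conditions in round $t+1$.

First, a broad probe adds one to every $V_{ii}$ with $i\le k$. Narrow probe $i$ adds $(1+\rho)^2M^2\le\Lambda$ to an entry that was at most $2\Lambda$. Both preserve the first condition.

Second, $E_3$ gives $N_*\ge\Lambda^5\ge(\Lambda+2M^2)^4$ in round $t$. This preserves the third condition.

Finally, let $n'$ and $\nu$ be the numbers of suboptimal plays and narrow probes in rounds $T_0,\dots,t$. By Lemma C.2 and $E_4$, we have $\nu\ge(q/2)\lfloor n'/B\rfloor-B_1$. In round $t+1$, we also have $M^2\nu\le\sum_{i\le k}V_{ii}\le3k\Lambda$. Therefore,

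$$
n\le\sqrt{n_0}+\frac{2B}q\Big(\frac{3k\Lambda}{M^2}+B_1+1\Big)\le\frac{\eta\Lambda}2+\sqrt{n_0}+C\le\eta\Lambda,
$$

which is the second condition. ∎

### C.4 Completion of the Proof

Now fix $n_0$ and let $T\to\infty$. On $E$, all rounds $t\ge T_0$ are separated, with a fixed $\varepsilon$. By Lemma A.2, the expected number of separated rounds with $\delta\ge T^{\rho-1}$ is at most a constant times $T^{1-\rho}\log^2T$. By Markov's inequality, outside an event whose probability tends to zero, $E$ implies that some round $t\in[T_0,T]$ has $\delta<T^{\rho-1}$.

In that round, (3) and (4) give, for each rival $i$,

$$
T^{\rho-1}>\hat\Delta_i\,\frac{\tau(-z_i)}{z_i}\ge\frac{c\,e^{-z_i^2/2}}{(1+z_i)^3}.
$$

For large $T$, it follows that $z_i^2\ge2(1-2\rho)\log T$. Since $V_{ii}\ge1/\Sigma_{ii}=z_i^2/m_i^2$ and $|m_i|\le1+2\rho$, we obtain

$$
\Lambda\ge\frac{2(1-2\rho)}{(1+2\rho)^2}\log T.
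$$

Let $\nu_i$ be the number of previous plays of narrow probe $i$. Every other suboptimal play adds at most one to $V_{ii}$, and optimal plays add nothing. Hence $(1+\rho)^2M^2\nu_i\ge(1-\eta)\Lambda-n_0$. Each narrow probe has gap at least $M^2/\eta$, so

$$
\tilde R_T\ge\frac{k\big((1-\eta)\Lambda-n_0\big)}{\eta(1+\rho)^2}.
$$

Taking expectations and using (14) and $\eta\le\rho$, we conclude that

$$
\liminf_{T\to\infty}\frac{R_T}{c^*(\theta)\log T}\ge k\,\frac{(1-\rho)(1-2\rho)(1-3\rho)}{(1+\rho)^3(1+2\rho)^2}.
$$

For sufficiently small $\rho$, the right-hand side is at least $d-1-\epsilon$. ∎
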